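# Entry, Exit, and Persistent Shocks: Equilibrium Uniqueness in Duopoly and Two-Camp Oligopoly

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that persistent profit shocks remove equilibrium multiplicity from a broad class of infinite-horizon entry and exit games. Exit is irreversible, potential entrants cannot wait, and technologies rise or fall without investment choices. Market positions form two camps. A firm gains from its own camp's strength and loses from the other's, as in duopoly or in local competition on a bipartite network. Suppose that an additive Gaussian autoregressive shock can tilt profits between the camps and is sufficiently persistent. Suppose also that firms either move one at a time or observe this shock with slight private noise. Then equilibrium is essentially unique, with no symmetry, Markov, or exit-order refinement. Firms may be arbitrarily patient, and the shock's stationary variance may be arbitrarily small. Pakes–McGuire iteration converges to the equilibrium values geometrically. On every network of rivalries and alliances that does not split into two camps, uniqueness can fail.

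## 1. Introduction

This paper asks when a dynamic game of entry and exit has only one equilibrium. Abbring, Campbell, and Yang (2026; henceforth ACY) prove essential uniqueness for a duopoly whose technologies never regress. They consider equilibria that are Markov, symmetric, and *natural*, meaning that a laggard never outlasts a leader. Their game needs some such restriction. When a market can support only one firm, the belief that a particular firm will stay can fulfill itself.

I show that a persistent shock to profits can replace all three restrictions. The game has any number of sites, each occupied over time by an unlimited succession of firms. It allows sunk costs, entry barriers, technological regress, asymmetric firms, private cost shocks, and general Markov demand. Its main restriction is that the sites form two camps, with payoffs and technology transitions increasing in the types of a firm's own camp and decreasing in those of the other. For two sites, ACY's monotonicity assumptions imply this. There are three results.

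1. Two pure-strategy Markov-perfect equilibria bound all equilibria, including mixed and history-dependent ones (Theorem 1).
2. The bounds coincide if profits include a sufficiently persistent Gaussian shock that can favor either camp, and firms either move one at a time or see that shock with slight private noise (Theorem 2). With a random walk and one mover per period, this holds for every discount factor, every intensity of competition, and every positive shock variance.
3. For every network of rivalries and alliances that cannot be split into two camps, there is a game on that network in which the conclusion fails (Theorem 3).

The argument starts from a feature that ACY emphasize: firms choose whether to continue, and not how much to invest. Every decision compares a continuation value, net of its cost, with zero. Only the levels of values matter. All firms that ever occupy one camp's sites therefore respond in the same direction to weakness in the other camp, even when entry and exit recur forever. I measure the distance between two candidate equilibria by how far the shock must be shifted before one overtakes the other. Persistence makes this distance contract under best responses. I call the argument *sliding*.

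Earlier uniqueness results for dynamic entry and exit restrict either strategies or the strength of strategic interaction. Abbring and Campbell (2010) impose last-in first-out exit. Abbring, Campbell, Tilly, and Yang (2018) consider identical firms and symmetric Markov strategies. Blevins and Jeong (2026) study long-lived firms in continuous time. They obtain a unique Markov-perfect equilibrium under heavy discounting or, in a symmetric duopoly with offsetting switching costs, moderate competitive effects. Their computations find multiplicity concentrated where firms are patient and the market cannot support both. Theorem 2 covers those conditions for firms whose exit is permanent.

The techniques have well-known sources. Extremal equilibria and order reversal come from the theory of supermodular games (Milgrom and Roberts, 1990; Vives, 1990). Mamer (1987) applies monotone methods to stopping games, and Jia (2008) applies them to static entry. Translation arguments come from global games (Carlsson and van Damme, 1993; Frankel, Morris, and Pauzner, 2003), which Mathevet (2010) solves by contraction and Giannitsarou and Toxvaerd (2007) embed in a recursive setting. Frankel and Pauzner (2000), Burdzy, Frankel, and Pauzner (2001), and Levin (2001) show that permanent public shocks can select an equilibrium in coordination games. Frankel and Burdzy (2005) allow some mean reversion. Closest in subject is Gieczewski (2025), who obtains uniqueness in a single two-player war of attrition with an evolving public state. This paper's contribution is to make such an argument work for an industry with endless turnover and an endogenous vector of technologies, and to identify the networks on which it must work.

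Section 2 presents the game. Section 3 illustrates sliding in a two-site example. Section 4 constructs the equilibrium and proves its uniqueness. Section 5 draws implications for small shocks, naturality, and policy. Section 6 shows that two camps are necessary, and Section 7 concludes. The Appendix proves the lemmas and Theorem 3.

## 2. The Oligopoly Game

A market has $N$ *sites*, which can be addresses or product positions. Each holds at most one firm. A *market structure* is a vector $x\in\{0,1,\ldots,\check k\}^N$. Here $x_i$ is the technology type of the firm at site $i$, and $x_i=0$ marks a vacancy.

Two exogenous processes affect payoffs. The *exogenous state* $Y_t$ is a time-homogeneous Markov process on a standard Borel space. It may contain demand, public cost shocks, a clock, and sunspots. The *persistent shock* $Z_t\in\mathbb R^N$ follows

$$Z_t=\rho Z_{t-1}+\xi_t,\qquad \xi_t\sim\mathcal N(0,\Sigma),\qquad \rho\in[0,1].\tag{1}$$

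The matrix $\Sigma$ may be singular, and Theorem 1 allows it to be zero.

Each period has three stages.

1. Nature draws $Y_t$ and $Z_t$. Technological change turns the previous period's closing structure $\hat X_{t-1}$ into $X_t=\Gamma(\hat X_{t-1},Y_t,\nu_t)$, where $\nu_t$ collects technology shocks. Everyone observes $Y_t$ and $X_t$. Firms disappear at this stage only through exogenous failure: $\Gamma_i(x,y,\nu)\geq1$ if and only if $x_i\geq1$ and $\chi_i(y)=1$, where $\chi_i(y)\in\{0,1\}$. Setting $\chi\equiv1$ rules failure out.

2. Each site $j$ in a set $J(Y_t)$ has a *mover*: its incumbent or, if it is vacant, a new potential entrant. The mover privately observes a uniform cost draw $U_{jt}\in[0,1]$ and a signal $\Theta_{jt}=Z_t+\tau\eta_{jt}$, where $\eta_{jt}\sim\mathcal N(0,\Sigma)$ and $\tau\geq0$. Movers simultaneously choose whether to be active. Being active costs $\kappa_j(X_t,Y_t,U_{jt})$, which includes any sunk entry cost. An entrant receives type 1. A mover who declines receives zero and leaves the game.

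3. The choices and $Z_t$ become public. Each firm $i$ in the resulting structure $\hat X_t$ earns $\pi_i(\hat X_t,Y_t)+Z_{it}$.

Firms discount with $\beta\in[0,1)$. The draws $\xi_t,\nu_t,\eta_{jt},U_{jt}$ are identically distributed over time, mutually independent, and independent of $\{Y_t\}$. All functions are Borel. Primes denote next period's values.

**Assumption 1 (Bounded Payoffs).** There are finite constants $\check\pi$ and $\check\kappa$ such that $|\pi_i(x,y)|\leq\check\pi$ and $\mathbb E[\max_x|\kappa_i(x,Y',U)|\mid Y=y]\leq\check\kappa$ for all $i$, $x$, and $y$.

A vector $e\in\{-1,1\}^N$ divides the sites into two camps. For vectors in $\mathbb R^N$, write $x\succeq\tilde x$ if $e_i(x_i-\tilde x_i)\geq0$ for every $i$. Moving up in this order favors the camp with $e_i=1$.

**Assumption 2 (Two Camps).** There is an $e$ such that, whenever $x\succeq\tilde x$, the following hold for all $i$, $y$, $u$, and $\nu$:

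1. $e_i[\pi_i(x,y)-\pi_i(\tilde x,y)]\geq0$ if $x_i,\tilde x_i\geq1$;
2. $e_i[\kappa_i(x,y,u)-\kappa_i(\tilde x,y,u)]\leq0$; and
3. $\Gamma(x,y,\nu)\succeq\Gamma(\tilde x,y,\nu)$.

Take $N=2$ and $e=(1,-1)$. The three parts then follow from ACY's assumptions of monotone profits, barriers to entry, and stochastically monotone technology. For the third part, generate each firm's next type from a uniform draw with the conditional quantile function. Technological regress and zero entry costs are both allowed.

With more sites, Assumption 2 covers competition between neighbors on a line, an even circle, or a grid. It covers a national firm facing a different local rival in each town. It also covers two platforms whose members help one another. It excludes three firms that all strictly hurt each other.

The uniqueness theorem uses two more assumptions. Define $D=(\check\pi+\check\kappa)/(1-\beta)$.

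**Assumption 3 (Persistent Tilt).** There is a vector $v$ with $e=\Sigma^{1/2}v$. With $\gamma$ denoting its Euclidean length,

$$(1-\rho+\tau)L<1,\qquad\text{where }L=\frac1{1-\beta}+\gamma D.\tag{2}$$

**Assumption 4 (Turns or Noise).** Either $\tau>0$, or $J(y)$ has at most one element for every $y$.

Independent site shocks, $\Sigma=\sigma^2I$, give $\gamma=\sqrt N/\sigma$. A single shock to customers' taste for one camp over the other, $\Sigma=\sigma^2ee^\top$, gives $\gamma=1/\sigma$. If $\rho=1$ and $\tau=0$, then (2) holds automatically. Something like Assumption 4 is unavoidable: with $\beta=\tau=0$, two simultaneous movers play a static entry game that can have two strict equilibria.

A *decision history* $h$ is a public history that ends after stage 1. Its state is $(x,y,\mu)$, where $\mu=\rho Z_{t-1}$ is the prior mean of $Z_t$. A *closing history* $\hat h$ ends at stage 3, before profits accrue. Its state is $(x,y,z)$. Histories may begin at any state. A mover with signal $\theta$ believes that $Z_t$ is distributed as

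$$\alpha\theta+(1-\alpha)\mu+\sqrt{1-\alpha}\,\xi,\qquad\text{where }\alpha=\frac1{1+\tau^2}\text{ and }\xi\sim\mathcal N(0,\Sigma).\tag{3}$$

A *strategy profile* $a$ gives the probability $a_j(h,\theta,u)$ that the mover at site $j$ is active. Past private draws are omitted. Given the public history, they are payoff irrelevant and independent across firms, so they could serve only as private randomization.

**Definition 1.** *An equilibrium is a strategy profile in which every firm's strategy is optimal after every decision history, signal, and cost draw, given the beliefs (3). It is Markov-perfect if it depends on histories only through their states.*

If $\tau=0$ and costs do not depend on $u$, this is subgame perfection.

It helps to describe equilibria recursively. Let $b_i$ be the optimal value, at a closing history, of a *benchmark firm* at site $i$. This firm has the same information, moves, and failures as an actual one, but it has $\pi_i=\kappa_i=0$. Its rivals do not affect it. A *candidate* is a pair $S=(a,w)$, where $w_i(\hat h)$ assigns a value to each active firm at each closing history and $|w_i-b_i|\leq D$.

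Given a candidate, define

$$H_i(h,z)=\mathbb E\big[w_i(h,\hat X,z)\big].\tag{4}$$

In this expectation, site $i$ is active, and every other mover $j$ is active with probability $a_j(h,z+\tau\eta_j,U_j)$. A mover's gross gain from being active is

$$g_i(h,\theta)=\mathbb E\Big[H_i\big(h,\alpha\theta+(1-\alpha)\mu+\sqrt{1-\alpha}\,\xi\big)\Big].\tag{5}$$

An *update* of the candidate is any pair that satisfies

$$a_i^{\rm new}(h,\theta,u)=\begin{cases}1&\text{if }g_i(h,\theta)>\kappa_i(x,y,u),\\0&\text{if }g_i(h,\theta)<\kappa_i(x,y,u),\end{cases}\tag{6}$$

and

$$w_i^{\rm new}(\hat h)=\pi_i(x,y)+z_i+\beta\,\mathbb E\big[\chi_i(Y')V_i\big].\tag{7}$$

Here the next decision history $h'$ has state $(X',Y',\rho z)$, and

$$V_i=\begin{cases}\max\big\{0,\;g_i(h',\rho z+\sqrt{1+\tau^2}\,\xi)-\kappa_i(X',Y',U)\big\}&\text{if }i\in J(Y'),\\[2pt] H_i(h',\rho z+\xi)&\text{otherwise.}\end{cases}$$

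Updating is the iteration on policies and values of Pakes and McGuire (1994). Two updates of one candidate differ only in how they resolve ties in (6).

**Lemma 1.** *Suppose that Assumption 1 holds.*

1. *The value $b_i$ depends only on $(y,z_i)$. For $r\geq0$, it satisfies $r\leq b_i(y,z_i+r)-b_i(y,z_i)\leq r/(1-\beta)$.*
2. *Every update of a candidate is a candidate.*
3. *A profile $a$ is an equilibrium with continuation values $w$ if and only if $(a,w)$ is a candidate and an update of itself.*

## 3. Sliding with Two Sites

A simple case, close to Levin's (2001) overlapping-generations game, shows the role of persistence. Two sites move in alternate periods, and $\tau=0$. The shock is $Z_t=(\zeta_t,-\zeta_t)$, and the innovations to $\zeta_t$ have standard deviation $\sigma$. Entry costs $\beta c/2>0$, and each firm lives for two periods. Apart from the shock, it earns nothing in its first period. In its second, it earns $c$ if no new rival enters and nothing otherwise.

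Without the shock, there is an equilibrium in which site 1's entrants always enter and site 2's never do. There is another with the roles reversed.

With the shock, suppose that next period's mover uses a cutoff $k$. Site 1 enters when $\zeta$ is above the cutoff, and site 2 enters when it is below. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Entering at site 1 today yields

$$(1+\beta\rho)\zeta-\beta c\left[\Phi\left(\frac{k-\rho\zeta}\sigma\right)-\frac12\right].\tag{8}$$

Entering at site 2 yields the negative of (8). In either case, today's best cutoff $f(k)$ is the unique root of (8) in $\zeta$. The function $f$ is odd and bounded, and

$$\frac{df}{dk}=\frac{q}{1+\beta\rho+\rho q},\qquad\text{where }q=\frac{\beta c}\sigma\,\phi\left(\frac{k-\rho f(k)}\sigma\right).$$

This slope is largest at $k=0$. Therefore $f$ is a contraction if

$$(1-\rho)\frac{\beta c\,\phi(0)}\sigma<1+\beta\rho.\tag{9}$$

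If the inequality is strictly reversed, then $f$ has at least three fixed points, and each is an equilibrium.

To interpret (9), set $\rho=1$ and shift both tomorrow's cutoff and today's shock up by $s$. The probability of tomorrow's entry does not change, but site 1's profit rises. Its new cutoff must therefore have moved by less than $s$. Mean reversion works against this, because only $\rho s$ of the shift survives until tomorrow. For small $\sigma$, uniqueness requires $1-\rho$ to be at most of order $\sigma$. Condition (2) has the same order, so it cannot be qualitatively weakened.

## 4. Equilibrium Construction and Uniqueness

In the general game, cutoffs depend on the market structure, which in turn depends on past choices. The comparison must therefore cover strategies and values together.

Write $S\trianglerighteq\tilde S$ if

$$e_i\big[w_i(\hat h)-\tilde w_i(\tilde{\hat h})\big]\geq0\qquad\text{and}\qquad e_j\big[a_j(h,\theta,u)-\tilde a_j(\tilde h,\tilde\theta,u)\big]\geq0$$

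whenever the two histories have the same current $y$ and their other current arguments are ordered: $x\succeq\tilde x$, $z\succeq\tilde z$, $\mu\succeq\tilde\mu$, and $\theta\succeq\tilde\theta$. The first inequality applies to sites active in both histories, and the second to all movers. The statement $S\trianglerighteq S$ thus says that $S$ is monotone.

Let $T^+$ be the update in which an indifferent mover is active exactly when $e_j=1$. Let $T^-$ be the update in which it is active exactly when $e_j=-1$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and that $S\trianglerighteq\tilde S$. Then $e_i(H_i-\tilde H_i)\geq0$ and $e_i(g_i-\tilde g_i)\geq0$ at ordered arguments. Moreover, $T^+S\trianglerighteq\tilde S^{\rm new}$ and $S^{\rm new}\trianglerighteq T^-\tilde S$ for all updates $S^{\rm new}$ of $S$ and $\tilde S^{\rm new}$ of $\tilde S$.*

**Algorithm 1 (Two-Sided Iteration).**

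1. *Solve each site's benchmark problem for $b_i$.*
2. *Let $S_0^+$ have $a_j=\mathbb 1\{e_j=1\}$ and $w_i=b_i+e_iD$. Let $S_0^-$ have $a_j=\mathbb 1\{e_j=-1\}$ and $w_i=b_i-e_iD$.*
3. *Compute $S_{m+1}^+=T^+S_m^+$ and $S_{m+1}^-=T^-S_m^-$ for $m=0,1,\ldots$*

All of these iterates are pure and Markov.

**Theorem 1 (Existence and Bounds).** *Under Assumptions 1 and 2, Algorithm 1's sequences converge pointwise to pure-strategy Markov-perfect equilibria $S^+$ and $S^-$. Every equilibrium $S$ satisfies $S^+\trianglerighteq S\trianglerighteq S^-$. Given the same initial state and random draws, the three equilibria generate market structures with $\hat X_t^+\succeq\hat X_t\succeq\hat X_t^-$ at all dates.*

*Proof.* Because $b_i$ increases with $z_i$, every candidate $S_0$ satisfies $S_0^+\trianglerighteq S_0\trianglerighteq S_0^-$. Lemma 2 then gives

$$S_m^+\trianglerighteq S_m\trianglerighteq S_m^-\tag{10}$$

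for every sequence $S_0,S_1,\ldots$ of successive updates. Taking $S_m=S_m^\pm$ shows that the algorithm's iterates are monotone. Taking $S_m=S_{m+1}^\pm$ shows that the upper sequence descends and the lower one ascends. Both therefore converge pointwise to candidates.

Consider the upper sequence. Dominated convergence carries (4), (5), and (7) to the limit. If $e_j=1$, the gains $g_{j,m}$ decrease to $g_j$ by Lemma 2, so $\mathbb 1\{g_{j,m}\geq\kappa_j\}$ converges to $\mathbb 1\{g_j\geq\kappa_j\}$. If $e_j=-1$, they increase, so $\mathbb 1\{g_{j,m}>\kappa_j\}$ converges to $\mathbb 1\{g_j>\kappa_j\}$. Hence $S^+=T^+S^+$. Likewise $S^-=T^-S^-$, and Lemma 1 makes both equilibria.

Any equilibrium is a constant sequence of updates, so (10) bounds it. Ordered strategies map ordered structures to ordered structures, and so does $\Gamma$. The last claim follows by induction on $t$. ∎

The paper's main result is that persistence closes the gap between these bounds.

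**Theorem 2 (Essential Uniqueness and Convergence).** *Suppose that Assumptions 1–4 hold.*

1. *All equilibria have the same continuation values $w=w^+=w^-$. At every decision history and cost draw, they prescribe the same action for almost every signal. They therefore induce the same law for $\{Y_t,Z_t,\hat X_t\}$ from any initial state.*
2. *There are $C<\infty$ and $\lambda<1$ such that successive updates of any candidate satisfy $\sup|w_m-w|\leq C\lambda^m$.*

The proof uses the following bound on the effect of shifting a Gaussian's mean. It does not require $F$ to be continuous.

**Lemma 3.** *Let $e=\Sigma^{1/2}v$ with $|v|=\gamma$. Suppose that $|F-F_0|\leq D$, where $F_0(z)$ depends only on one coordinate of $z$ and has Lipschitz constant at most $1/(1-\beta)$. Then, for all $c>0$, $z$, and $r$,*

$$\big|\mathbb EF(z+re+c\xi)-\mathbb EF(z+c\xi)\big|\leq\left(\frac1{1-\beta}+\frac{\gamma D}c\right)|r|.$$

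*Proof of Theorem 2.* By (2), there is a $\delta$ with $\tau L<\delta<1-(1-\rho)L$. Put $L_\tau=L/\sqrt{1-\alpha}$ if $\tau>0$, and $L_0=L$. Choose $\lambda\in(0,1)$ such that

$$(1-\alpha\lambda)L_\tau<\delta\qquad\text{and}\qquad(1-\rho\lambda)L<(1-\delta)\lambda.\tag{11}$$

This is possible because $\sqrt{1-\alpha}\leq\tau$, so both inequalities hold at $\lambda=1$.

Say that iteration $m$ *has gap* $s>0$ if, at all arguments,

$$e_i\big[w_{i,m}^-(x,y,z+se)-w_{i,m}^+(x,y,z)\big]\geq\delta s\tag{12}$$

and

$$e_j\big[a_{j,m}^-(x,y,\mu,\theta+se,u)-a_{j,m}^+(x,y,\mu,\theta,u)\big]\geq0.\tag{13}$$

In words, sliding the lower iterate by $s$ makes it overtake the upper one, with a margin in values. Step 1 finds a gap for iteration 1. Steps 2–4 show that a gap $s$ at iteration $m$ gives a gap $\lambda s$ at iteration $m+1$.

**Step 1: An initial gap.** Take $s_1>2D/\min\{\alpha,1-\delta\}$. Candidates lie within $D$ of the benchmark, whose slope is at least one. The left-hand side of (12) is therefore at least $s_1-2D\geq\delta s_1$. For the same reason, the gains computed from $S_0^\pm$ satisfy

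$$e_j\big[g_j^-(x,y,\mu,\theta+s_1e)-g_j^+(x,y,\mu,\theta)\big]\geq\alpha s_1-2D>0.$$

By (6), this gives (13) for $m=1$.

**Step 2: Values given the current shock.** Suppose that iteration $m$ has gap $s$, and compute $H^\pm$ and $g^\pm$ from $S_m^\pm$. Fix $(x,y,\mu)$ and give the other movers the same signal errors and cost draws under both iterates. Compare the lower iterate at shock $z+se$ with the upper iterate at shock $z$. By (13), the resulting structures satisfy $\hat X^-\succeq\hat X^+$. Monotonicity of $w_m^-$ in the structure and (12) then yield

$$e_i\big[H_i^-(x,y,\mu,z+se)-H_i^+(x,y,\mu,z)\big]\geq\delta s.\tag{14}$$

**Step 3: Strategies slide closer.** For a mover $i$, write its gain as a function of its posterior mean $p$:

$$G^\pm(p)=\mathbb E\,H_i^\pm\big(x,y,\mu,p+\sqrt{1-\alpha}\,\xi\big).$$

I claim that $G^-$ has Lipschitz constant at most $L_\tau$ in the direction $e$. If $\tau>0$, this follows from Lemma 3 with $F_0=b_i$ and $c=\sqrt{1-\alpha}\leq1$.

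If $\tau=0$, then $i$ is the only mover. Thus $G^-(p)$ is $w_{i,m}^-$ evaluated at shock $p$ and a fixed structure. Because $\alpha=1$, induction shows that no iterate's $a$, $H$, or $g$ depends on $\mu$. Given $(X',Y',U)$, the term $V_i$ in (7) therefore has the form $F(\rho z+\xi)$ for a fixed function $F$. This function lies within $D$ of either $b_i$ or $\max\{0,b_i-\kappa_i\}$. Lemma 3 bounds the slope of $w_{i,m}^-$ along $e$ by $1+\beta L\leq L$. This proves the claim.

By (14), $e_i[G^-(p+se)-G^+(p)]\geq\delta s$. Shifting the signal by $\lambda se$ shifts the posterior mean by $\alpha\lambda se$. The claim and (11) give

$$e_i\big[g_i^-(x,y,\mu,\theta+\lambda se)-g_i^+(x,y,\mu,\theta)\big]\geq\delta s-L_\tau(1-\alpha\lambda)s>0.\tag{15}$$

The inequality is strict, so tie-breaking is irrelevant. Hence (13) holds at iteration $m+1$ with $\lambda s$ in place of $s$.

**Step 4: Values slide closer.** Fix a closing state $(x,y,z)$ and put $\mu=\rho z$. Condition on $(X',Y',U)$, whose law does not depend on $z$, and suppose that $\chi_i(Y')=1$. If $i\in J(Y')$, set $c=\sqrt{1+\tau^2}$ and

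$$F^\pm(p)=\max\big\{0,\;g_i^\pm(X',Y',\mu,p)-\kappa_i(X',Y',U)\big\}.$$

Otherwise, set $c=1$ and $F^\pm(p)=H_i^\pm(X',Y',\mu,p)$.

In both cases, $e_i[F^-(p+se)-F^+(p)]\geq0$. For a mover, this follows from (15) and monotonicity in the signal. For any other firm, it follows from (14). Replacing $w_{i,m}^-$ with $b_i$ in the definition of $F^-$ gives a function $F_0$ that meets Lemma 3's conditions. Since $c\geq1$, for every $r\in[0,s]$,

$$e_i\,\mathbb E\big[F^-(\mu+re+c\xi)-F^+(\mu+c\xi)\big]\geq-L(s-r).\tag{16}$$

Now evaluate $w_{i,m+1}^-$ at $z+\lambda se$. The shift enters (7) in three places. First, it raises $e_iz_i$ by $\lambda s$. Second, it moves the center of next period's signal and shock to $\mu+\rho\lambda se$. Third, it moves the prior-mean argument of $g_i^-$ and $H_i^-$ by the same amount. By monotonicity of $S_m^-$ and Lemma 2, the third change can only raise $e_iV_i$. Applying (16) with $r=\rho\lambda s$ and then (11) gives

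$$e_i\big[w_{i,m+1}^-(x,y,z+\lambda se)-w_{i,m+1}^+(x,y,z)\big]\geq\lambda s-L(1-\rho\lambda)s\geq\delta\lambda s.$$

This is (12) at iteration $m+1$. By induction, iteration $m\geq1$ has gap $s_m=\lambda^{m-1}s_1$.

**Step 5: The bounds coincide.** Applying (16) with $r=0$ and using (10) yields

$$0\leq e_i\big[w_{i,m+1}^+(x,y,z)-w_{i,m+1}^-(x,y,z)\big]\leq Ls_m.$$

Every equilibrium and every sequence of updates lies between the two iterates. This proves that $w^+=w^-$, that all equilibria share these values, and that part 2 holds.

For strategies, fix $(x,y,\mu,u)$ and $r>0$, and choose $m$ with $s_m\leq r$. Monotonicity and (13) give

$$e_ja_j^-(\theta+re)\geq e_ja_{j,m}^-(\theta+s_me)\geq e_ja_{j,m}^+(\theta)\geq e_ja_j^+(\theta).$$

Also, $e_ja_j^+\geq e_ja_j^-$ everywhere. If the two pure rules differ at $\theta$, then $e_ja_j^+(\theta)$ takes the higher of its two possible values. Both rules must then take that value at $\theta+re$ for every $r>0$. They therefore differ at no more than one point of each line parallel to $e$.

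The signal equals $\mu+\sqrt{1+\tau^2}\,\Sigma^{1/2}\xi_0$ for a standard normal vector $\xi_0$. The values of $\xi_0$ at which the rules differ meet each line parallel to $v$ at most once. By Fubini's theorem, they have probability zero. Every equilibrium strategy lies between the two rules, which completes the proof. ∎

## 5. Small Shocks, Naturality, and Competition Policy

Condition (2) can hold for a stationary shock that is almost always close to zero.

**Corollary 1 (Small Shocks).** *Take any game that satisfies Assumptions 1 and 2, and any $\varepsilon>0$. One can choose $\rho<1$, $\tau$, and $\Sigma=\sigma^2I$ so that equilibrium is essentially unique and the stationary variance of each $Z_{it}$ is below $\varepsilon$.*

*Proof.* Set $\tau=1-\rho=1/(3L)$, where $L=1/(1-\beta)+D\sqrt N/\sigma$. Assumptions 3 and 4 hold. The stationary variance is

$$\frac{\sigma^2}{1-\rho^2}\leq3L\sigma^2=\frac{3\sigma^2}{1-\beta}+3D\sqrt N\sigma,$$

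which tends to zero with $\sigma$. ∎

Theorem 2 derives the Markov property that ACY assume. In a symmetric duopoly, it also delivers symmetry and a probabilistic form of naturality.

**Corollary 2 (Symmetry and Naturality).** *Suppose that Assumptions 1–4 hold with $N=2$ and $e=(1,-1)$. Suppose also that both sites move in every period and that exchanging the sites leaves the primitives unchanged. Then the equilibrium is symmetric up to null sets. If $x_1\geq x_2$ and $\mu_1\geq\mu_2$, the mover at site 1 is at least as likely to be active as the mover at site 2.*

*Proof.* Let a bar denote exchange of the two coordinates. This exchange maps $S^+$ to $S^-$, so Theorem 2 gives symmetry. With $c=\sqrt{1+\tau^2}$, the two probabilities are therefore

$$\mathbb E\,a_1^+(x,y,\mu,\mu+c\xi,U)\qquad\text{and}\qquad\mathbb E\,a_1^+(\bar x,y,\bar\mu,\bar\mu+c\xi,U).$$

The hypotheses say that $x\succeq\bar x$ and $\mu\succeq\bar\mu$, and $a^+$ is monotone. ∎

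The corollary does not rank a firm with better technology against one with a better site.

Uniqueness also signs the effects of any policy that favors one camp. An entry fee or operating tax levied only on the other camp is an example.

**Corollary 3 (Policy Effects).** *Suppose that a policy weakly raises $e_i\pi_i$ and weakly lowers $e_i\kappa_i$ at every site and state. Suppose that Assumptions 1–4 hold before and after the change, with the same $e$, $\check\pi$, and $\check\kappa$. Then the policy weakly raises every equilibrium value $e_iw_i$. Given the same initial state and draws, it almost surely moves the market structure weakly up in the order $\succeq$ at every date.*

*Proof.* Lemma 2's proof still applies when the dominating candidate is updated with the new payoffs, because the change reinforces each inequality. Each upper iterate with the policy therefore dominates its counterpart without it. Take limits and apply Theorem 2. The ordering of structures follows by induction on $t$, as in Theorem 1. ∎

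## 6. Networks without Two Camps

A *network* is an undirected graph on the sites, with each link labeled a rivalry or an alliance. A game *fits* the network if $\pi_i$, $-\kappa_i$, and $\Gamma_i$ weakly increase with $x_i$ and with allies' types, weakly decrease with rivals' types, and do not depend on other types.

A network is *balanced* if every cycle contains an even number of rivalries. By Harary's (1953) theorem, this holds if and only if the sites can be split into two sets with all alliances within sets and all rivalries between them. Every game that fits a balanced network therefore satisfies Assumption 2. When all links are rivalries, balance means that the network is bipartite.

**Theorem 3 (Necessity of Balance).** *Fix an unbalanced network and $\beta\in(0,1)$. There is a game that fits the network, satisfies Assumption 1, has one mover per period, and has the following property. With $\rho=1$, $\tau=0$, $\Sigma=\sigma^2I$, and any sufficiently small $\sigma>0$, it has two pure-strategy equilibria that induce different laws for $\{Y_t,Z_t,\hat X_t\}$.*

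These parameters satisfy Assumptions 3 and 4 for every sign vector $e$. Thus Assumptions 1, 3, and 4 guarantee essential uniqueness for all games that fit a network if and only if the network is balanced.

Three mutual rivals form the smallest unbalanced network. ACY report that their own argument stops at three firms, because one rival can help an incumbent by deterring others. Theorems 2 and 3 show that, for uniqueness through persistent shocks, the obstacle is a cycle with an odd number of rivalries. The number of firms is not itself an obstacle. The example behind Theorem 3 is asymmetric, so it leaves open what happens in particular symmetric oligopolies.

## 7. Conclusion

In entry and exit games with two camps, a small and persistent shock yields a single prediction without an equilibrium refinement, provided that firms move in turn or see the shock with slight noise. Algorithm 1 brackets that prediction at every iteration. When (2) fails, the same algorithm still gives attained bounds on the equilibrium set.

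The results have limits. Investment depends on differences between continuation values, which Lemma 2 does not order, so the theorems do not cover the full framework of Ericson and Pakes (1995). The convergence bound concerns exact iteration on a state space with continuous components, and its modulus approaches one as the shock shrinks. Finally, I have not characterized the equilibrium's limit as the shock vanishes, and I do not claim that it is ACY's natural equilibrium.

## Appendix: Proofs of the Lemmas and Theorem 3

*Proof of Lemma 1.* Write the benchmark firm's stopping rules as functions of the exogenous states, past innovations, and its signal surprises $\Theta-\mu$. The law of these variables does not depend on $z$. Raising $z_i$ by $r$ raises the firm's flow $t$ periods later by $\rho^tr$. The payoff from each rule therefore rises by between $r$ and $r/(1-\beta)$, and so does the supremum over rules. Other coordinates of $z$ have no effect. This proves part 1.

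The benchmark solves (7) with $\pi=\kappa=0$. If $|w_i-b_i|\leq D$, then $H_i$ and $g_i$ lie within $D$ of their benchmark counterparts, and $V_i$ lies within $D+|\kappa_i|$ of its counterpart. Hence

$$|w_i^{\rm new}-b_i|\leq\check\pi+\beta(D+\check\kappa)\leq D.$$

This proves part 2.

For part 3, fix the other firms' strategies. A firm then faces an optimal stopping problem. Its discounted payoffs are absolutely summable in expectation, because $\mathbb E|Z_{it}|$ grows at most linearly in $t$. Under any stopping rule, the terms in $\pi$ and $\kappa$ contribute at most $D$ in absolute expected value. Rivals' past actions depend only on public variables and independent noise, so they add no information about current or future $(Y,Z)$. The firm's optimal value therefore lies within $D$ of $b_i$.

This value solves the Bellman equation (7). For fixed $a$, the right-hand side of (7) is a contraction with modulus $\beta$, in the supremum distance, on the functions within $D$ of $b$. The optimal value is thus the only solution in that set. Because discounted tail payoffs vanish, a strategy is optimal everywhere if and only if it satisfies (6) at this value. ∎

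*Proof of Lemma 2.* Take ordered arguments, and use the same draws and randomization devices under both candidates. If $z\succeq\tilde z$, then each mover's signals satisfy $z+\tau\eta_j\succeq\tilde z+\tau\eta_j$. The realized activity indicators therefore satisfy $e_j(A_j-\tilde A_j)\geq0$. A mover's closing type is $A_j\max\{x_j,1\}$, site $i$ is active in both calculations, and the other types do not change. Hence the closing structures are ordered. Equation (4) gives $e_i(H_i-\tilde H_i)\geq0$.

The expression in (3) preserves the order in $\theta$ and $\mu$, so $e_i(g_i-\tilde g_i)\geq0$. By Assumption 2.2, the net gains satisfy

$$e_i\big[(g_i-\kappa_i)-(\tilde g_i-\tilde\kappa_i)\big]\geq0,$$

where $\tilde\kappa_i$ is the cost at $\tilde x$. The updated choices are therefore ordered unless both net gains are zero. In that case, using $T^+$ for the first candidate or $T^-$ for the second orders them.

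Finally, take ordered closing states. Assumption 2.3 orders the next structures, and $\rho z\succeq\rho\tilde z$. The preceding inequalities give $e_i(V_i-\tilde V_i)\geq0$. The failure indicator is common to both calculations. Assumption 2.1 and $z\succeq\tilde z$ order the current flows, so (7) orders the updated values. ∎

*Proof of Lemma 3.* The term $F_0$ contributes at most $|r|/(1-\beta)$. Write $\xi=\Sigma^{1/2}\xi_0$ with $\xi_0$ standard normal. Adding $re$ to $z+c\xi$ is the same as adding $rv/c$ to $\xi_0$. The $L^1$ distance between the two corresponding densities is $4\Phi(\gamma|r|/(2c))-2\leq\gamma|r|/c$. The term $F-F_0$ therefore contributes at most $\gamma D|r|/c$. ∎

*Proof of Theorem 3.* Choose a cycle with an odd number of rivalries and label its sites $1,\ldots,n$, where $n\geq3$ and indices are taken modulo $n$. Let $q_j=-1$ if the link between $j$ and $j+1$ is a rivalry, and $q_j=1$ otherwise. Then $\prod_jq_j=-1$. Put $c_n=\cos(180^\circ/n)$ and choose $d$ with $1<d<1/c_n$. Note that $d<2$.

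**Step 1: The game.** Let $\check k=1$. The exogenous state is a clock, $t$ modulo $2n$. The only mover in period $t$ is at the site $j(t)$ congruent to $t$ modulo $n$. At the start of each period, every firm fails except one at the site that moved in the previous period. Each mover is therefore an entrant who would live for two periods. Sites outside the cycle never move and have $\pi=\kappa=0$. On the cycle, set

$$\pi_j(x,y)=\frac{2dq_j}\beta\,x_{j+1}\qquad\text{and}\qquad\kappa_j(x,y,u)=dq_j+2u-1.$$

This game fits the network. Payoffs do not depend on which of its two laps the clock is in.

Site $j+1$ is vacant when site $j$ moves. If the next mover enters with probability $p$, then entering at shock $z$ yields

$$(1+\beta)z_j+dq_j(2p-1)-(2u-1).$$

Write $(z_1,\ldots,z_n)=\sigma\zeta$ and $\epsilon=(1+\beta)\sigma$. Let $P$ be convolution with the standard normal density on $\mathbb R^n$, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Represent period $t$'s entry probability by $(1+f_t(\zeta))/2$. Best responses are then given by

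$$(\Psi f)_t(\zeta)=\big[\epsilon\zeta_{j(t)}+dq_{j(t)}Pf_{t+1}(\zeta)\big].$$

Every $2n$-periodic fixed point of $\Psi$ defines an equilibrium in pure cutoff rules for $u$. Fixed points are continuous and $Z_t$ has full support, so distinct fixed points induce different laws.

**Step 2: Two fixed points.** Define signs by $\omega_1=1$ and $\omega_{t+1}=q_{j(t)}\omega_t$. Then $\omega_{t+n}=-\omega_t$. Order $2n$-periodic sequences by the values of $\omega_tf_t$. The operator $\Psi$ is increasing in this order. Iterating it from the greatest sequence, $f_t=\omega_t$, gives a fixed point $f^*$ by monotone and dominated convergence. The shifted sequence $(f^*_{t+n})$ is also a fixed point. It suffices to show that the two differ when $\sigma$ is small.

Suppose instead that they agree. Then $f=(f_1^*,\ldots,f_n^*)$ solves

$$f=[\epsilon\zeta+dMPf],\qquad\text{where }(Mv)_j=q_jv_{j+1}.\tag{17}$$

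**Step 3: A solution of (17) is small on a large cube.** The matrix $M$ is orthogonal and $M^n=-I$. Its eigenvalues thus have real parts at most $c_n$, so $v\cdot Mv\leq c_n|v|^2$ for all $v\in\mathbb R^n$. This is the estimate behind the secant criterion for cyclic feedback systems (Arcak and Sontag, 2006). The operator $P$ is the square of a self-adjoint contraction on $L^2$ that commutes with $M$, namely Gaussian convolution with half the variance. Hence $\langle F,MPF\rangle\leq c_n\|F\|^2$ for every square-integrable $F$.

Let $Q=[-R,R]^n$ and $F=f\mathbb 1_Q$. Since $[r]^2\leq r[r]$ for all real $r$, (17) gives

$$\|F\|^2\leq n\epsilon R|Q|+dc_n\|F\|^2+d\langle F,MP(f-F)\rangle.$$

With $\xi_0$ standard normal, the last inner product is at most

$$n\int_Q\Pr[\zeta+\xi_0\notin Q]\,d\zeta\leq\frac{n^2|Q|}R.$$

Therefore

$$\frac1{|Q|}\int_Q|f|^2\leq\frac{n\epsilon R+dn^2/R}{1-dc_n}.\tag{18}$$

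Fix $\ell\geq1$, take $R$ to be a multiple of $\ell$, and tile $Q$ with cubes of side $\ell$. On some cube $Q_0$, the average of $|f|^2$ is at most the right-hand side of (18). For $\epsilon\leq1$, (17) shows that each $f_j$ has Lipschitz constant at most $\epsilon+d\leq3$. If $|f_j|$ exceeded $1/2$ at a point of $Q_0$, it would exceed $1/4$ within distance $1/12$ of that point. The average over $Q_0$ would then exceed a positive constant that depends only on $n$ and $\ell$. Choose $R$ large and then $\epsilon$ small enough to exclude this. For all sufficiently small $\sigma$, every $|f_j|$ is then at most $1/2$ on $Q_0$.

**Step 4: A contradiction.** Let $\psi$ be the principal Dirichlet eigenfunction of $-\Delta/2$ on $Q_0$, a product of cosines. Scale it to have maximum $1/2$ and extend it by zero. Its eigenvalue $\Lambda_\ell$ is proportional to $\ell^{-2}$. Killing Brownian motion when it leaves $Q_0$ shows that $P\psi\geq\exp(-\Lambda_\ell)\psi$. Because $d>1$, the side $\ell$ in Step 3 can be chosen so that $dP\psi\geq\psi$.

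Set $\tilde f_t=f_t^*+\omega_t\psi$, which takes values in $[-1,1]$. On $Q_0$, truncation does not bind for $f^*$, so

$$\omega_t(\Psi\tilde f)_t=\big[\omega_tf_t^*+dP\psi\big]\geq\omega_tf_t^*+\psi=\omega_t\tilde f_t.$$

Outside $Q_0$, the inequality $\omega_t(\Psi\tilde f)_t\geq\omega_t\tilde f_t$ follows from monotonicity of $\Psi$. Thus $\tilde f\leq\Psi\tilde f$ in Step 2's order. It follows that $\tilde f\leq\Psi^m\tilde f\leq\Psi^m\omega$ for every $m$, and so $\tilde f\leq f^*$. This contradicts the positivity of $\psi$ inside $Q_0$. ∎
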